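\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Hidden Convexity in Autonomous Airborne Source Search: Global Convergence in an Unknown Environment with Sensor Dropouts and Model Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the reciprocal of the concentration is convex in position for two standard three-dimensional dispersion models. One is the advection--diffusion plume with any uniform wind, diffusivity tensor and lifetime. The other is the Gaussian plume with width exponents between $1/2$ and $1$. This property leads to a concurrent learning search that stores five measurements, needs no environmental parameter and has nothing to tune. The agent starts from four non-coplanar detections of one steady source in a convex region. Readings are assumed to stay below a fixed multiple of the plume. Wherever this envelope is at least $1/16$ of the best reading so far, they must come within a factor $K$ of it with conditional probability at least $P_d$. Dropouts and distortions are otherwise arbitrary. For the advection--diffusion plume, the mean-square location error then decays geometrically at a rate at least proportional to $P_d/K^3$, whatever the environment and without any excitation condition. For $K\ge54$, no strategy can reduce the worst-case number of readings by more than a factor $O(\ln K)$. High-probability versions cover Gaussian noise, given a sufficiently strong initial detection, and Poisson counting sensors.
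\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{fter} a hazardous release, a mobile sensor may have to find the source without reliable knowledge of the release rate, the wind or the turbulence \cite{review}. Its readings are intermittent, and they can differ from any dispersion model by a large, systematic factor. A useful search method must tolerate these conditions and run on a small processor.

Information-theoretic methods, such as Infotaxis \cite{infotaxis} and Entrotaxis \cite{entrotaxis}, choose movements from a Bayesian posterior. They need a likelihood model and substantial computation. Extremum seeking \cite{liu} is much cheaper, but its analysis concerns a smooth field near its maximum. Guarantees for filter-based source seeking require a small initial error or a convergent filter \cite{zhang,banerjee}. Source inversion is convex in the source measure when the transport coefficients are given \cite{matt}, but this does not tell an agent where to go in an unknown wind.

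Dual control for exploration and exploitation (DCEE) \cite{dcee} combines approaching the source and reducing uncertainty in one objective. Li, Chen and Yang \cite{li} made it inexpensive by replacing the particle filter with concurrent gradient estimators that reuse recent measurements (CL-DCEE). Their convergence theorems assume a correct model, unbiased noise, and contraction conditions on Hessians along the closed-loop trajectory. Their simulations show degraded performance when the environment is unknown and the sensor drops readings. Later work analyses multi-step DCEE with Bayesian estimation \cite{tan} and the local convergence of a numerical DCEE solver \cite{dong}.

We study the question left by \cite{li}. Can a search with a few stored measurements converge globally when the environment is unknown, readings are dropped and the model is inaccurate? We show that it can, once the plume has been detected, for a new algorithm of the same concurrent learning type. The contributions are as follows.
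\begin{enumerate}
\item The \emph{reciprocal} concentration is convex for the advection--diffusion plume in uniform wind, and for power-law Gaussian plumes between diffusive and ballistic spreading (Theorem~\ref{th:convex}).
\item A dual objective, the volume spanned by four detections times the product of their readings, gives a search with no tuning parameter. Under Assumption~\ref{as:sensor}, with distortion factor $K$ and detection probability $P_d$, it locates the source of an advection--diffusion plume to accuracy $\epsilon$ in $O(K^3P_d^{-1}\ln(R_0/\epsilon))$ readings at any fixed confidence. The environment and the initial detections enter only through $R_0$ (Theorem~\ref{th:main}).
\item For $K\ge54$, this number is optimal in the worst case up to a factor $O(\ln K)$, even against strategies with unlimited computation and a known environment (Theorem~\ref{th:lower}).
\end{enumerate}
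We know of no earlier source search guarantee whose rate is uniform over all these environments and which tolerates systematic multiplicative errors of any fixed size.

Several ingredients have precedents. Borell \cite{borell} proved power-convexity of Green functions for operators without drift. Determinant exchange comes from optimal design \cite{fedorov} and barycentric spanners \cite{ak}, and selective data recording is standard in concurrent learning \cite{cj}. Our proposals resemble affine-invariant ensemble moves \cite{gw}, and our projective coordinates are related to radial duality \cite{grimmer}. Derivative-free convex optimisation has been studied under unbiased noise \cite{agarwal} and under small additive or multiplicative errors \cite{belloni,mv}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} develops and analyses the algorithm. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:app} treats specific sensors and remote estimation, and Section~\ref{sec:end} concludes.

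\section{Problem Formulation}\label{sec:problem}

\subsection{Agent Modelling}
The search region $\Omega\subset\R^3$ is compact and convex, with volume $|\Omega|>0$ and diameter $D$. It contains one steady source at an unknown position $s$. At step $k$ the agent moves to a waypoint $p_k\in\Omega$ and takes one reading. We bound the number of readings and the flight distance separately. The norm $\|\cdot\|$ is Euclidean, $a_+=\max(a,0)$, and $\ln_+a=(\ln a)_+$.

\subsection{Dispersion Modelling}
Let $q>0$ be the release rate, $u\in\R^3$ the wind, $A\succ0$ the diffusivity tensor and $\zeta\in(0,\infty]$ the particle lifetime. The \emph{advection--diffusion plume} is
\begin{equation}\label{eq:ad}
\M(p)=\frac{q}{4\pi\sqrt{\det A}}\,
\frac{\exp(w\cdot x-\kappa\|x\|)}{\|x\|},
\end{equation}
where $x=A^{-1/2}(p-s)$, $w=A^{-1/2}u/2$ and $\kappa=(\|w\|^2+1/\zeta)^{1/2}$. The model in \cite{infotaxis,li} is the case in which $A$ is a multiple of the identity. Since $\|w\|\le\kappa$, we have
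\begin{equation}\label{eq:Q}
\M(p)\le\frac{Q}{\|p-s\|},\qquad
Q=\frac{q}{4\pi}\sqrt{\frac{\lambda_{\max}(A)}{\det A}}.
\end{equation}

For the \emph{Gaussian plume}, let $x$ be the downwind coordinate of $p-s$, and let $r_1,r_2$ be its crosswind coordinates. For $x>0$,
\begin{equation}\label{eq:gp}
\M(p)=\frac{q}{2\pi\|u\|\sigma_1\sigma_2}
\exp\Big(-\frac{r_1^2}{2\sigma_1^2}-\frac{r_2^2}{2\sigma_2^2}\Big),
\end{equation}
where $u\ne0$ and $\sigma_i^2=a_ix^{\alpha_i}$, with $a_i>0$ and $\alpha_i\in[1,2]$. This range joins Taylor's diffusive and ballistic regimes \cite{taylor}. For $x\le0$ and $p\ne s$ the concentration is zero. In both models we put $\M(s)=\infty$.

The analysis uses an \emph{envelope} $c$, for example an unknown positive multiple of $\M$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{assumption}\label{as:field}
The function $c:\Omega\to[0,\infty]$ is infinite exactly at $s$, and $1/c$ is convex.
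\end{assumption}

Theorem~\ref{th:convex} verifies this assumption for both models.

\subsection{Sensor Modelling}
Let $z_k$ be the reading at $p_k$, and let $\F_k$ be the history through step $k$. Let $\hat y_k$ be the largest reading so far, including the initial ones. The position $\hat s_k$ at which it was taken is the source estimate.

\begin{assumption}\label{as:sensor}
Four initial detections $(x_i,y_i)$ are given, with non-coplanar positions $x_i\in\Omega$ and readings $0<y_i\le c(x_i)$. There are constants $K\ge1$ and $P_d\in(0,1]$ such that, for every $k\ge1$,
\begin{equation}\label{eq:upper}
0\le z_k\le c(p_k),
\end{equation}
and, whenever $c(p_k)\ge\hat y_{k-1}/16$,
\begin{equation}\label{eq:detect}
\Prob\big(z_k\ge c(p_k)/K\mid\F_{k-1},p_k\big)\ge P_d.
\end{equation}
\end{assumption}

\begin{remark}
The agent knows none of $c$, $K$ and $P_d$. Dropouts may depend on position and history, and the sensor may be blind at low concentrations. The distortion may be an arbitrary fixed function of position, which repeated sampling cannot remove. The measured field can therefore have many local maxima. Noise that violates \eqref{eq:upper} is treated in Section~\ref{sec:app}.
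\end{remark}

\subsection{Objective Function Construction}
The memory holds four detections $(x_i,y_i)$ and the record $(\hat s,\hat y)$. Write $(1,x)$ for a column vector in $\R^4$, and set
\[
V=\big[\,y_1(1,x_1)\ \cdots\ y_4(1,x_4)\,\big].
\]
The objective to be increased is
\begin{equation}\label{eq:J}
J=|\det V|=6\,y_1y_2y_3y_4\,
\operatorname{vol}\big(\operatorname{conv}\{x_1,\dots,x_4\}\big).
\end{equation}
The product of readings rewards \emph{exploitation}. The volume rewards \emph{exploration} by penalising a memory that collapses to a plane, a line or a point.

\section{Concurrent Learning with Hidden Convexity}\label{sec:main}

\subsection{Convexity of the Reciprocal Plume}

\begin{theorem}\label{th:convex}
For all parameters allowed in \eqref{eq:ad} and \eqref{eq:gp}, the function $1/\M$ is convex on $\R^3$. Hence every positive multiple of $\M$ satisfies Assumption~\ref{as:field}.
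\end{theorem}

\begin{proof}
For \eqref{eq:ad}, it suffices to consider $h(x)=re^E$, where $r=\|x\|$ and $E=\kappa r-w\cdot x$. Differentiate in direction $v$ along a line that misses the origin. Put $a=r'=x\cdot v/r$, so that $r''=(\|v\|^2-a^2)/r$ and $E'=\kappa a-w\cdot v$. Then
\begin{align}
e^{-E}h''&=r''+r(E')^2+2aE'+\kappa rr''\nonumber\\
&=r''+r(E')^2+\kappa(a^2+\|v\|^2)-2a\,w\cdot v\nonumber\\
&\ge r''+\kappa(\|v\|-|a|)^2>0.\label{eq:strict}
\end{align}
Here we used $\|w\|\le\kappa$ and $|a|<\|v\|$. Continuity of $h$ gives convexity on lines through the origin.

For \eqref{eq:gp}, rescaling reduces the claim on $x>0$ to convexity of
\[
h=x^\gamma e^{Y_1+Y_2},\quad Y_i=r_i^2x^{-\alpha_i},\quad
\gamma=(\alpha_1+\alpha_2)/2.
\]
This is clear on lines of constant $x$. On any other line, scale the direction so that $x'=x$ at the point considered. Define $n_i=r_ix^{-\alpha_i/2}$ and $d_i=(r_i'-\alpha_ir_i)x^{-\alpha_i/2}$. Then
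\[
Y_i'=\alpha_iY_i+2n_id_i,\qquad
Y_i''=2d_i^2-\alpha_i(\alpha_i-1)Y_i.
\]
Put $S=\gamma+\sum_i\alpha_iY_i$ and $T=\gamma+\sum_i\alpha_i(\alpha_i-1)Y_i$. Since $\|n\|^2=Y_1+Y_2$, the Cauchy--Schwarz inequality gives
\begin{align*}
h''/h&=(S+2n\cdot d)^2+2\|d\|^2-T\\
&\ge\frac{S^2}{1+2Y_1+2Y_2}-T.
\end{align*}
The quantity $S^2-(1+2Y_1+2Y_2)T$ expands to
\begin{align*}
&\gamma(\gamma-1)+\alpha_2(\alpha_1-1)Y_1+\alpha_1(\alpha_2-1)Y_2\\
&\quad+\alpha_1(2-\alpha_1)Y_1^2+\alpha_2(2-\alpha_2)Y_2^2\\
&\quad+2(\alpha_1\alpha_2+\alpha_1+\alpha_2-\alpha_1^2-\alpha_2^2)Y_1Y_2.
\end{align*}
The last coefficient is concave in $(\alpha_1,\alpha_2)$ and nonnegative at the four corners of $[1,2]^2$. The other coefficients are clearly nonnegative, so $h''\ge0$.

Finally, $h$ tends to zero along every ray approaching the origin from $x>0$. Its extension by $0$ at the origin and by $\infty$ elsewhere is therefore convex.
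\end{proof}

\begin{remark}
The reciprocal is the critical power. In \eqref{eq:ad} with $\zeta=\infty$, the function $1/\M$ is linear along the downwind axis. Thus neither $\M^{-\beta}$ with $0<\beta<1$ nor $-\ln\M$ is convex.
\end{remark}

\subsection{Framework of the Search Algorithm}
To \emph{offer} a measurement $(p,z)$ to the memory, compute $a=V^{-1}z(1,p)$ and an index $j$ maximising $|a_j|$. If $|a_j|>1$, replace $(x_j,y_j)$ by $(p,z)$. By Cramer's rule, an offer multiplies $J$ by
\begin{equation}\label{eq:gain}
\max\big\{1,\ z\|V^{-1}(1,p)\|_\infty\big\}.
\end{equation}
In particular, $V$ stays invertible, and a zero reading is never stored.

\begin{algorithm}[t]
\caption{Source search by determinant exchange}\label{alg}
\textbf{Initialisation:} store the four initial detections. Let $(\hat s,\hat y)$ be the strongest, and start at $p_0=\hat s$.

\textbf{Iteration} $k=1,2,\dots$:
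\begin{enumerate}
\item Draw an independent $g$ uniformly from $[-1,1]^4$, and form
\[
p(g)=\frac{\sum_i g_iy_ix_i}{\sum_i g_iy_i}.
\]
Redraw until $p(g)\in\Omega$.
\item Move to $p_k=p(g)$ and read $z_k$.
\item Offer $(p_k,z_k)$.
\item If $z_k>\hat y$, set $(\hat s,\hat y)=(p_k,z_k)$.
\item Offer $(\hat s,\hat y)$.
\end{enumerate}
\end{algorithm}

The search is given in Algorithm~\ref{alg}. If all $g_i$ have the same sign, then $p(g)$ is a convex combination of the $x_i$. A draw is therefore accepted with probability at least $1/8$. An iteration needs at most eight draws on average and two $4\times4$ linear solves.

Initially, and after every step 5, we have $\|V^{-1}\hat y(1,\hat s)\|_\infty\le1$. Taking first coordinates shows that
\begin{equation}\label{eq:inv}
\max_i y_i\le\hat y\le\sum_i y_i.
\end{equation}

\subsection{Convergence Analysis}
The following lemma replaces persistent excitation. It holds for every valid memory, however small, flat or distant its tetrahedron may be.

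\begin{lemma}\label{lem}
Let Assumption~\ref{as:field} hold. Suppose that $V$ is invertible, $x_i\in\Omega$, $0<y_i\le c(x_i)$, and \eqref{eq:inv} holds. With probability at least $1/(26000K^3)$, step 1 selects a point $p$ satisfying
\begin{equation}\label{eq:good}
c(p)\ge\hat y/16,\qquad c(p)\|V^{-1}(1,p)\|_\infty\ge2K.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\mu>0$ so that $\omega=\mu V^{-1}(1,s)$ has $\|\omega\|_\infty=1$. Fix $j$ with $|\omega_j|=1$, and put $b=1/(64K)$. Let $\mathcal G$ be the set of vectors $g=t\omega+a$ with
\begin{gather*}
\tfrac{33}{64}\le t\le\tfrac{51}{64},\qquad a_j=b,\\
a_i\ge b\quad(i\ne j),\qquad\sum_{i\ne j}(a_i-b)\le12b.
\end{gather*}
For these vectors,
\[
\|a\|_1\le16b=\frac1{4K},\qquad
\tfrac12\le t-b\le\|g\|_\infty\le t+13b\le1.
\]

Put $\ell=t\mu+\sum_i a_iy_i>0$. Then $Vg=\ell(1,p)$, where
\[
p=p(g)=\frac{t\mu}{\ell}\,s+\sum_i\frac{a_iy_i}{\ell}\,x_i.
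\]
This is a convex combination of $s$ and the $x_i$, so $p\in\Omega$. Convexity of $1/c$ and $1/c(s)=0$ give
\[
\frac1{c(p)}\le\sum_i\frac{a_iy_i}{\ell\,c(x_i)}\le\frac{\|a\|_1}{\ell}.
\]
It follows that $c(p)\ge b\sum_i y_i/(16b)\ge\hat y/16$. It also follows that
\[
c(p)\|V^{-1}(1,p)\|_\infty
=\frac{c(p)\|g\|_\infty}{\ell}
\ge\frac{\|g\|_\infty}{\|a\|_1}\ge2K.
\]

The map $(t,(a_i)_{i\ne j})\mapsto g$ has absolute Jacobian $|\omega_j|=1$. Hence
\[
\operatorname{vol}(\mathcal G)=\frac9{32}\cdot\frac{(12b)^3}{6}
=\frac{81}{2^{18}K^3}.
\]
The sets $\mathcal G$ and $-\mathcal G$ are disjoint, because the first coordinate of $Vg$ has opposite signs on them. Moreover, $p(-g)=p(g)$. The first draw lies in their union with probability $81/(2^{21}K^3)>1/(26000K^3)$, and it is then accepted.
\end{proof}

Let $J_k$ be the objective after iteration $k$, and define
\begin{equation}\label{eq:lambda}
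\lambda=\frac{P_d}{35000K^3}.
\end{equation}

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg} under Assumptions~\ref{as:field} and~\ref{as:sensor}. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:record}
c(\hat s_k)\ge\Big(\frac{\sqrt\delta\,J_0}{6|\Omega|}\Big)^{1/4}e^{\lambda k/8}
\quad\text{for all }k\ge0.
\end{equation}
Suppose in addition that $c(p)\le Q/\|p-s\|$ for some $Q$, as holds for every multiple of \eqref{eq:ad}. Put $R_0=4Q^4/J_0$ and $\rho_0=Q/\hat y_0$. Then
\begin{equation}\label{eq:mse}
\E\|\hat s_k-s\|^2\le R_0^2e^{-\lambda k}.
\end{equation}
Both $\hat s_k$ and $p_k$ then converge to $s$ almost surely. The expected length of the entire flight is at most
\begin{equation}\label{eq:path}
\frac{C\rho_0}{\lambda}
\Big(1+\ln_+\frac D{\rho_0}\Big)\Big(1+\ln\frac{R_0}{\rho_0}\Big),
\end{equation}
where $C$ is an absolute constant.
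\end{theorem}

\begin{proof}
\emph{Growth of the objective.} By \eqref{eq:upper}, the memory always meets the conditions of Lemma~\ref{lem}. Combining the lemma with \eqref{eq:detect} and \eqref{eq:gain} gives
\[
\Prob(J_k\ge2J_{k-1}\mid\F_{k-1})\ge\frac{P_d}{26000K^3}.
\]
Since $J_k\ge J_{k-1}$ always holds,
\begin{align}
\E[J_k^{-2}\mid\F_{k-1}]
&\le\Big(1-\frac34\cdot\frac{P_d}{26000K^3}\Big)J_{k-1}^{-2}\nonumber\\
&\le e^{-\lambda}J_{k-1}^{-2}.\label{eq:super}
\end{align}
Thus $e^{\lambda k}J_k^{-2}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ we have $J_k\ge\sqrt\delta J_0e^{\lambda k/2}$ for all $k$. Equation \eqref{eq:J} gives $J_k\le6|\Omega|\hat y_k^4$, and $\hat y_k\le c(\hat s_k)$. This proves \eqref{eq:record}.

\emph{Location error.} Row operations change the columns of $V$ to $y_i(1,x_i-s)$ without changing the determinant. Their spatial parts satisfy $\|y_i(x_i-s)\|\le Q$. Expansion along the first row and Hadamard's inequality give $J_k\le4\hat y_kQ^3$. With $\rho_k=Q/\hat y_k$, we obtain
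\begin{equation}\label{eq:rho}
\|\hat s_k-s\|\le\rho_k\le\min\{\rho_0,\ 4Q^4/J_k\}.
\end{equation}
Together with \eqref{eq:super}, this proves \eqref{eq:mse}. Summing \eqref{eq:mse} over $k$ shows that $\hat s_k\to s$ almost surely.

\emph{Flight length.} By \eqref{eq:rho}, $\rho_0\le R_0$. Put
\[
k_0=\Big\lceil\frac2\lambda\ln\frac{R_0}{\rho_0}\Big\rceil,
\qquad\theta_k=e^{-\lambda(k-k_0)_+/2}.
\]
Equations \eqref{eq:super} and \eqref{eq:rho} imply $\E\rho_k\le\rho_0\theta_k$. Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\theta_k(1-\ln\theta_k)\le k_0+1+\frac4\lambda
\le\frac6\lambda\Big(1+\ln\frac{R_0}{\rho_0}\Big).
\end{equation}

Every draw satisfies $\|p(g)-s\|\le4Q/|\sum_i g_iy_i|$. Conditioning on all coordinates except the one with the largest $y_i$, and using \eqref{eq:inv}, shows that
\[
\Prob\Big(\Big|\sum_i g_iy_i\Big|\le t\Big)
\le\frac{t}{\max_i y_i}\le\frac{4t}{\hat y}.
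\]
Redrawing multiplies probabilities by at most eight. Therefore
\[
\Prob(\|p_{k+1}-s\|>r)\le\frac{128\,\E\rho_k}{r}
\le\frac{128\rho_0\theta_k}{r}.
\]
Integrate the smaller of this bound and $1$ over $0<r<D$. This yields
\[
\E\|p_{k+1}-s\|\le128\rho_0
\Big(1+\ln_+\frac D{\rho_0}\Big)\theta_k(1-\ln\theta_k).
\]
The flight length is at most $\rho_0+2\sum_{k\ge1}\|p_k-s\|$, so \eqref{eq:sum} proves \eqref{eq:path}. This sum of distances is finite almost surely, and hence $p_k\to s$.
\end{proof}

By \eqref{eq:mse} and Markov's inequality, accuracy $\epsilon\le R_0$ is reached with probability at least $1-\delta$ after
\begin{equation}\label{eq:budget}
k(\epsilon,\delta)=\Big\lceil\frac1\lambda\ln\frac{R_0^2}{\delta\epsilon^2}\Big\rceil
\end{equation}
readings.

\begin{remark}
Consider \eqref{eq:ad} with isotropic diffusivity. Suppose that the initial detections are at distance of order $r$, span a volume of order $r_0^3$ with $r_0\le r$, and are within a factor $K$ of the envelope. Suppose also that they lie in the plume core, where the exponential factor is bounded below. Then $\rho_0=O(Kr)$ and $R_0=O(K^4r^4/r_0^3)$. For fixed $K$ and $P_d$, the number of readings is logarithmic in $r$, and the flight length is linear in $r$ up to logarithms. No anemometer is needed, and a thin plume matters only through $\ln(r/r_0)$.
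\end{remark}

\begin{remark}
For \eqref{eq:gp}, use $e^{Y_i}\ge\mathrm{const}\cdot Y_i^{\gamma/\alpha_i}$, $\gamma\le2$ and $2\gamma/\alpha_i\le3$. These give $1/\M(p)\ge\mathrm{const}\cdot\|p-s\|^3$ on the bounded set $\Omega$. Thus \eqref{eq:record} also implies geometric convergence of $\hat s_k$ for the Gaussian plume, with a prefactor depending on its parameters.
\end{remark}

\section{Fundamental Limit}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $K\ge54$, $P_d\in(0,1]$, $\Omega=[0,L]^3$ and $0<\epsilon\le L/K$. Let $c(p)=1/\|p-s\|$, with only $s$ unknown. There are a distribution of $s$ and a sensor satisfying Assumption~\ref{as:sensor}, with $R_0=64L$, for which the following holds. Any strategy that uses at most $k$ readings and estimates $s$ to accuracy $\epsilon$ with probability at least $1/2$ has
\[
k\ge\frac{\lfloor K/18\rfloor^3}{96P_d}
\Big\lfloor\frac{\ln(L/\epsilon)}{\ln K}\Big\rfloor.
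\]
\end{theorem}

\begin{proof}
\emph{Construction.} Put $m=\lfloor K/18\rfloor\ge3$ and $B_0=\Omega$. Given $B_i$, take the concentric cube with one third of its side and divide it into $m^3$ equal half-open cubes. Choose $B_{i+1}$ uniformly among them. The side of $B_i$ is $L_i=L(3m)^{-i}$. Let $s$ be the common point of all the $B_i$. Its distance from the complement of $B_i$ is at least $L_i/3$.

For $p\in B_i\setminus B_{i+1}$, we have
\[
L_i/(9m)\le\|p-s\|\le2L_i.
\]
At such a point, let the sensor return $1/(2L_i)$ with probability $P_d$ and zero otherwise, with independent dropouts. At $p=s$ a detection returns $\infty$. A nonzero reading lies between $c(p)/(18m)$ and $c(p)$, so \eqref{eq:upper} and \eqref{eq:detect} hold. The initial detections are at one corner of $\Omega$ and its three neighbouring corners, each with reading $1/(2L)$. They give $J_0=1/(16L)$ and $R_0=64L$.

\emph{Counting.} Let $n=\lfloor\ln(L/\epsilon)/\ln K\rfloor\ge1$. Since $3m\le K/6$, we have $\epsilon\le LK^{-n}<L_n/3$. A successful estimate must therefore lie in $B_n$.

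Condition on the strategy's internal randomness and on the $k$ dropout indicators. Both are independent of $s$. Let $X$ be the number of steps without a dropout. Call the waypoints at these steps queries, and append the final estimate as one more query. On success, let $t_i$ be the index of the first query in $B_i$, so that
\[
1\le t_1\le\dots\le t_n\le X+1.
\]

This tuple determines $B_n$, by the following induction. Suppose the readings before query $l\le t_n$ have been reconstructed. The positions of queries $1,\dots,l$ are then known. Let $i$ be the largest index with $t_i\le l$, or zero if there is none. Queries $t_1,\dots,t_i$ identify $B_1,\dots,B_i$. If $i=n$, we are done. Otherwise query $l$ lies outside $B_{i+1}$, so the known cubes determine its reading, and the induction continues.

There are $\binom{X+n}{n}$ tuples and $m^{3n}$ equally likely values of $B_n$. If $X\le nm^3/24$, the conditional probability of success is at most
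\[
\Big(\frac{e(X+n)}{nm^3}\Big)^n
\le\Big(\frac e{24}+\frac e{27}\Big)^n<\frac14.
\]
If $k<nm^3/(96P_d)$, Markov's inequality gives $\Prob(X>nm^3/24)<1/4$. The overall probability of success is then below $1/2$.
\end{proof}

Comparison with \eqref{eq:budget} shows that, for $K\ge54$, the worst-case dependence on $\epsilon$ and $P_d$ is optimal. The dependence on $K$ is optimal up to a logarithm. Faster search may be possible when the sensor follows an exact model.

\section{Application to Sensors and Remote Estimation}\label{sec:app}

In this section, $\M$ is the plume \eqref{eq:ad} and $Q$ is given by \eqref{eq:Q}.

\subsection{Noise and Non-detection Events}
We take $c=\M$ and assume that the four initial detections are valid in the sense of Assumption~\ref{as:sensor}. First consider the raw output
\[
\tilde z_k=\xi_k\M(p_k)+v_k,\qquad\xi_k\ge0.
\]
Given $\F_{k-1}$ and $p_k$, suppose that $\xi_k\ge1/K_0$ with probability at least $P_0>0$, where $K_0\ge1$. Suppose also that $\xi_k>1$ with probability at most $\eta$. Given $\xi_k$ as well, let $v_k$ be centred Gaussian with variance at most $\sigma^2$. The sensor of \cite{li}, with its detection probability bounded below, is the case $\xi_k\in\{0,1\}$, $K_0=1$ and $\eta=0$.

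\begin{corollary}\label{cor:gauss}
Run Algorithm~\ref{alg} with $z_k=(\tilde z_k-\tau)_+$, where $0<\tau\le\hat y_0/(32K_0)$. Let $k=k(\epsilon,\delta)$ with $K=2K_0$ and $P_d=P_0/2$. Then
\[
\Prob(\|\hat s_k-s\|>\epsilon)\le\delta+k\big(\eta+e^{-\tau^2/(2\sigma^2)}\big).
\]
\end{corollary}

\begin{proof}
At a step $l$ with $c(p_l)\ge\hat y_{l-1}/16$, we have $\tau\le c(p_l)/(2K_0)$. The event $\{\xi_l\ge1/K_0,\ v_l\ge0\}$ has conditional probability at least $P_0/2$ and gives $z_l\ge c(p_l)/(2K_0)$. This verifies \eqref{eq:detect}.

A violation of \eqref{eq:upper} requires $\xi_l>1$ or $v_l>\tau$. Define an auxiliary run by replacing the first violating reading, and every later reading, by the value of $c$. Theorem~\ref{th:main} applies to that run. A union bound controls the probability that the two runs differ by step $k$.
\end{proof}

Next consider a sensor that counts Poisson arrivals at rate $\M(p)$, as in \cite{infotaxis}, with its gain absorbed into $q$. Fix $\tau\ge2$. At step $l$, wait for time $T_l=64\tau/\hat y_{l-1}$, count $N_l$ arrivals, and use $z_l=(N_l-\tau)_+/(2T_l)$.

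\begin{corollary}
Let $k=k(\epsilon,\delta)$ with $K=8$ and $P_d=1/2$. For the counting sensor,
\[
\Prob(\|\hat s_k-s\|>\epsilon)\le\delta+ke^{-\tau}.
\]
The expected total waiting time before any violation of \eqref{eq:upper} is at most $C'\tau\hat y_0^{-1}(1+\ln(R_0/\rho_0))$, with $C'$ an absolute constant.
\end{corollary}

\begin{proof}
Put $\nu=T_lc(p_l)$. Conditionally on the past and $p_l$,
\[
\Prob(N_l>2\nu+\tau)\le e^{(e-1)\nu-2\nu-\tau}\le e^{-\tau}.
\]
This bounds the probability of violating \eqref{eq:upper}. If $c(p_l)\ge\hat y_{l-1}/16$, then $\nu\ge4\tau\ge8$. Chebyshev's inequality gives $N_l\ge\nu/2$ with probability at least $1/2$, and then $z_l\ge c(p_l)/8$. Now use the auxiliary run from the proof of Corollary~\ref{cor:gauss}. In that run $\E T_l\le64\tau\theta_{l-1}/\hat y_0$, and \eqref{eq:sum} bounds the total.
\end{proof}

\begin{remark}
The same replacement covers a model that fails close to the source, for example because the sensor saturates. Suppose the initial detections are valid, but \eqref{eq:upper} and \eqref{eq:detect} hold only at distances greater than $\epsilon$. Replace the readings by $c$ from the first waypoint within that distance. With probability at least $1-\delta$, a waypoint or an initial detection is within $\epsilon$ of $s$ by step $k(\epsilon,\delta)$.
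\end{remark}

\subsection{Convex Estimation in a Known Environment}
If $A$, $u$ and $\zeta$ are known, so is the convex function $f(x)=q/\M(s+x)$. The source can then be estimated by convex minimisation, with $q$ unknown.

\begin{theorem}
(a) Let $0\le z_j\le\M(p_j)$ at finitely many points $p_j\ne s$. Suppose the origin is interior to the convex hull of the gradients $\nabla\M(p_j)$ at which $z_j=\M(p_j)$. Then
\[
F(x)=\max_j z_jf(p_j-x)
\]
is convex, has unique minimiser $s$, and satisfies $F(s)=q$.

(b) Let detections occur with probability $\varphi(\M(p))$, where $\varphi$ is an unknown measurable function that vanishes near zero. Sample uniformly from a bounded region containing all points at which detection is possible, and suppose detections have positive probability. Then
\[
G(x)=\E[f(p-x)\mid\text{detection at }p]
\]
is strictly convex and has minimiser $s$.
\end{theorem}

\begin{proof}
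Both functions are convex by Theorem~\ref{th:convex}. In (a), $F(s)=q$ is immediate. For each $j$ with $z_j=\M(p_j)$, the tangent inequality for $f$ gives
\[
F(x)\ge q+q\,\frac{\nabla\M(p_j)\cdot(x-s)}{\M(p_j)}.
\]
If $x\ne s$, the last term is positive for some such $j$.

In (b), put $\Phi(t)=\int_t^\infty\varphi(q/t')\,dt'$. The function $\Phi\circ f$ is Lipschitz and compactly supported. Since $f$ is smooth with nonzero gradient away from the origin, the chain rule holds almost everywhere. Up to a positive constant, $\nabla G(s)$ therefore equals
\[
-\int_{\R^3}\varphi(q/f)\,\nabla f=\int_{\R^3}\nabla(\Phi\circ f)=0.
\]
A fixed line misses almost every $p$, so \eqref{eq:strict} makes $G$ strictly convex on that line.
\end{proof}

\section{Conclusion}\label{sec:end}
Convexity of the reciprocal plume lets a five-measurement memory generate its own excitation. Under Assumption~\ref{as:sensor}, the search converges geometrically in an unknown environment, despite dropouts and bounded multiplicative model error. For advection--diffusion plumes and $K\ge54$, its number of readings is worst-case optimal up to a factor $O(\ln K)$.

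The guarantees begin after four detections and concern a single steady source in a convex region. They do not cover finding the plume initially, obstacles or strongly curved plumes. The constant in \eqref{eq:lambda} has not been optimised, and no simulations or experiments are reported. Performance under practical measurement budgets remains to be assessed.

\end{document}
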